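# Stochastic Approximation from Ergodic Sample for Nonexpansive Maps in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $T_n$ be a stationary ergodic sequence of nonexpansive maps of a separable Hilbert space. Without any moment, mixing or compactness condition, the recursion $x_{n+1}=T_{n+1}x_n$ has only two types of behaviour. Either a.s. every orbit tends to infinity in density, or there is a stationary solution and a.s. the empirical distributions of every orbit converge in all finite dimensional projections. This gives a pathwise random version of Baillon's nonlinear ergodic theorem. In the second case, under Lipschitz, integrability and monotonicity conditions, a Robbins-Monro correction with gain $1/(n+1)$ makes all orbits approach one stationary solution in norm.

## Introduction: Linear Regression

Let $H$ be a real separable Hilbert space and let $(\xi_n,\eta_n)$ be a stationary ergodic sequence in $H\times\mathbb R$. We wish to minimize
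$$R(x)=\mathbb E\big((\xi_1,x)-\eta_1\big)^2$$
by a recursion which stores no matrices. Györfi (1980) proved that the Robbins-Monro procedure needs nothing beyond laws of large numbers for this purpose, provided that $\mathbb E(\xi_1\otimes\xi_1)$ has a bounded inverse. Walk and Zsidó (1989) weakened his moment condition. Györfi and Walk (1996) treated a small constant gain followed by averaging.

These proofs show that long products of the steps are strict contractions. In infinite dimension the covariance operator has finite trace, hence no bounded inverse, and strict contraction is lost. It is also lost in pattern classification and for losses which are merely convex. What remains is that a suitable step does not increase distances. We show that this property supports a convergence theory for every ergodic sample. Here are two consequences, in which $P_C$ is the projection onto $C$ and $\bar x_n=\frac1n\sum_{k<n}x_k$.

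**Proposition.** *(a) Suppose that $\mathbb E\|\xi_1\|^2+\mathbb E\eta_1^2<\infty$. Let $C\ne\emptyset$ be closed, bounded and convex, let $\lambda>0$, and put*
$$x_{n+1}=P_C\Big(x_n-\lambda\,\frac{(\xi_{n+1},x_n)-\eta_{n+1}}{1+\lambda\|\xi_{n+1}\|^2}\,\xi_{n+1}\Big).\tag{1}$$
*Then a.s., for every $x_0$, the means $\bar x_n$ converge weakly and*
$$\lim_{n\to\infty}R(\bar x_n)\le\min_CR+\varepsilon(\lambda),$$
*where $\varepsilon(\lambda)$ is nonrandom and tends to $0$ as $\lambda\to0$.*

*(b) Suppose that $\eta_n=\pm1$ and that some $x\in H$ satisfies $\eta_1(\xi_1,x)\ge1$ a.s. Put $C_n=\{x:\eta_n(\xi_n,x)\ge1\}$ and*
$$x_{n+1}=P_{C_{n+1}}\Big(x_n-\frac1{n+1}x_n\Big).\tag{2}$$
*Then $x_n$ converges a.s. in norm to the shortest such $x$, that is, to the classifier of maximal margin.*

## Main Results

Let $Z=(Z_n)_{n\in\mathbb Z}$ be a stationary ergodic sample in a Polish space $E$, and let $\theta$ be the shift. Let $T:E\times H\to H$ be Borel in the first variable, and suppose that the maps $T_n=T(Z_n,\cdot)$ are *nonexpansive*:
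$$\|T_nx-T_ny\|\le\|x-y\|.$$
An *orbit* is a sequence satisfying
$$x_{n+1}=T_{n+1}x_n,\qquad n\ge0.\tag{3}$$
A *stationary solution* is a Borel function $p$ of the sample such that $p_n=p(\theta^nZ)$ is a.s. an orbit. The distance between two stationary solutions is stationary and nonincreasing, so it is a.s. a constant.

**Theorem 1.** *One of the following alternatives holds.*

*(i) There is no stationary solution, and a.s. every orbit satisfies*
$$\lim_{n\to\infty}\frac1n\#\{k<n:\|x_k\|\le r\}=0\quad\text{for all }r.\tag{4}$$

*(ii) There is a stationary solution $p$. Almost surely, for every orbit $x_n$ there is an orbit $y_n$ such that the empirical distributions of $(Z_{k+1},y_k)$ converge to a probability measure on $E\times H$, and*
$$\lim_{n\to\infty}\frac1n\sum_{k<n}|(x_k-y_k,v)|=0\quad\text{for all }v\in H.\tag{5}$$

*In case (ii), outside a single null set, the limit*
$$\lim_{n\to\infty}\frac1n\sum_{k<n}\varphi\big(Z_{k+1},(x_k,u_1),\dots,(x_k,u_l)\big)\tag{6}$$
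*exists for all orbits, all $u_1,\dots,u_l\in H$ and all bounded continuous $\varphi$. If $\mathbb E\|p\|<\infty$, then $\bar x_n$ converges weakly. If $\dim H<\infty$, then $\|x_n-y_n\|\to0$.*

For a constant sample, the assertion on $\bar x_n$ is the theorem of Baillon (1975). For linear maps it follows from Beck and Schwartz (1957), applied to the adjoints. For nonlinear maps and an ergodic sample, Elton (1990) and Györfi, Lovas and Rásonyi (2023) obtain an attracting stationary solution when the logarithm of the Lipschitz constant of some $T_n\cdots T_1$ has negative mean. Here all these constants may equal one. Karlsson and Margulis (1999) allow this, but they describe products only up to an error $o(n)$. Hermer, Luke and Sturm (2023) study convergence of the laws of $x_n$ for independent maps of a Euclidean space.

If the maps preserve a closed bounded convex set, a stationary solution is supplied by Browder's fixed point theorem in $L^2$. For translations, its construction from tightness is classical (Moore and Schmidt (1980)). Related results for cocycles over minimal systems are in Levitan and Zhikov (1982) and Coronel, Navas and Ponce (2013). I know of no earlier form of Theorem 1 for general nonexpansive maps.

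The steps of optimization procedures are usually *averaged*: for some constant $\beta>0$,
$$\|T_nx-T_ny\|^2+\beta\|(x-T_nx)-(y-T_ny)\|^2\le\|x-y\|^2.\tag{7}$$
Projections and proximal maps have $\beta=1$, and a composition of two of them has $\beta=1/2$. If $f$ is convex with $L$-Lipschitz gradient, then $I-\lambda\nabla f$ is averaged for $0<\lambda<2/L$.

**Theorem 2.** *Assume (7).*

*(a) Let $p$ be a stationary solution. There is a nonrandom closed convex set $D\subset H$ such that the stationary solutions are exactly $p+d$, $d\in D$. In Theorem 1 one can take $y_n=p_n+d$, where $d\in D$ depends on the sample and on $x_0$. Moreover, for fixed $x_0$ and $v$,*
$$(x_n-p_n-d,\,v)\to0\quad\text{in probability}.\tag{8}$$

*(b) Suppose that $\dim H<\infty$, that $\mathbb E\|T_10\|<\infty$, and that the solutions of $x=\mathbb ET_1x$ form a nonempty bounded set. Then a stationary solution $p$ exists, and a.s. $x_n-p_n$ converges for every $x_0$.*

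Part (b) applies to the gradient or Langevin iteration
$$x_{n+1}=x_n-\lambda\nabla f_{n+1}(x_n)+\zeta_{n+1},\qquad 0<\lambda<2/L.$$
Here $(f_n,\zeta_n)$ is stationary and ergodic, the $f_n$ are convex with $L$-Lipschitz gradients, $\nabla f_1(0)$ and $\zeta_1$ are integrable, and $\mathbb E\zeta_1=0$. It suffices that the mean loss have a nonempty bounded set of minimizers. Györfi, Lovas and Rásonyi (2023, Section 5) use a form of strong convexity instead. For the logistic loss with bounded regressors, $d\in D$ forces $(\xi_1,d)=0$ a.s. Since the set of minimizers is bounded, $D=\{0\}$, and the stationary solution attracts all orbits.

In infinite dimension (5) cannot be improved to convergence of the iterates (Example 1 below). A Robbins-Monro term restores convergence in norm. Let $F_n=F(Z_n,\cdot)$ be maps of $H$, Borel in $Z_n$, such that
$$\|F_nx-F_ny\|\le L_n\|x-y\|,\qquad(F_nx-F_ny,\,x-y)\ge(A_n(x-y),\,x-y).\tag{9}$$
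We assume that $L_n=L(Z_n)$ is integrable, that the linear operators $A_n=A(Z_n)$ are Bochner integrable in the operator norm, and that for some $m>0$
$$((\mathbb EA_1)x,x)\ge m\|x\|^2\quad\text{for all }x.\tag{10}$$

**Theorem 3.** *Assume (9) and (10). Suppose either that the $A_n$ are multiples of the identity or that (7) holds. Suppose also that (3) has a stationary solution $p$ with $\mathbb E\|F_1p_0\|<\infty$. Then there is a unique stationary solution $q$ such that*
$$\mathbb E(F_1q_0,\,w_0-q_0)\ge0\quad\text{for every stationary solution }w.\tag{11}$$
*Almost surely, for every $x_0$, the sequence*
$$x_{n+1}=T_{n+1}\Big(x_n-\frac1{n+1}F_{n+1}x_n\Big)\tag{12}$$
*satisfies $\|x_n-q_n\|\to0$.*

For $T_n=I$ and $F_nx=A_nx-y_n$ this is Györfi's theorem for ergodic samples, with the moments of Walk and Zsidó. For $F_nx=x-a$ it gives, with harmonic weights, the theorems of Wittmann (1992) for one map and of Bauschke (1996) for a periodic sequence. The deterministic form of (12) is due to Yamada (2001). Wang and Bertsekas (2015) treat sampled constraints in finite dimension under a regularity condition on their intersection. Theorem 3 needs no such condition, and the $T_n$ need not have a common fixed point.

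**Example 1.** Let $e_0,e_1,\dots$ be orthonormal. For $k\ge1$, let the unit vectors $v_{k,0},\dots,v_{k,2^{k+1}}$ run along quarter circles from $e_k$ to $e_0$ and then to $e_{k+1}$, in steps of angle $\delta_k=\pi2^{-k-1}$. (Slow turning of this kind was used by Hundal (2004).) Let $C_{k,i}$ be the closed convex cone generated by $v_{k,i}$ and the $e_j$ with $j\ne0,k$. The $k$-th *word* consists of the projections onto $C_{k,1},\dots,C_{k,2^{k+1}}$, in this order. Concatenate independent words with probabilities proportional to $4^{-k}$ and take the stationary version. This is an ergodic Markov chain, and $0$ is the only common fixed point.

The vector $v_{k,i-1}-\cos\delta_k\,v_{k,i}$ is orthogonal to $v_{k,i}$ and has nonpositive inner product with the other generators. Hence $v_{k,i-1}$ is projected to $\cos\delta_k\,v_{k,i}$. Thus the $k$-th word carries $e_k$ through the direction $e_0$ to the direction $e_{k+1}$, while all other words fix $e_k$. Also $t=\prod_k(\cos\delta_k)^{2^{k+1}}>0$. With positive probability a word starts at time 1. Then the orbit of $e_1$ has norm at least $t$ and has both $0$ and $te_0$ as weak cluster points. So (5) fails for the norm, and (8) fails for a.s. convergence.

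**Example 2.** Let $(e_j)$ be an orthonormal basis. Let $T_n$ replace the coordinate $J_n$ by an independent random sign, where the $J_n$ are i.i.d. with full support. These maps are projections, and $x=\mathbb ET_1x$ only for $x=0$. Yet $\|x_n\|\to\infty$. So Theorem 2(b) needs finite dimension.

## Proofs

Let $\Omega=E^{\mathbb Z}$, let $\mathbb P$ be the law of the sample, and put $T_\omega=T(\omega_1,\cdot)$. Thus $T_{k+1}=T_{\theta^k\omega}$. We only use that $T_\omega$ is Borel in $\omega$. After removing an invariant null set, a.s. identities may be used at all points $\theta^k\omega$. We use repeatedly the following fact:
$$\text{if }s'\le s\text{ and }s,s'\text{ have the same distribution, then }s'=s\text{ a.s.}\tag{13}$$

A probability measure $\nu$ on $\Omega\times H$ is called *invariant* if its first marginal is $\mathbb P$ and it is preserved by $(\omega,x)\mapsto(\theta\omega,T_\omega x)$. Its conditional distributions given $\omega$ are denoted by $\nu_\omega$. We construct such measures by the averaging method of Krylov and Bogolyubov. The difficulty is that balls are only weakly compact, while $T_\omega$ need not be weakly continuous. For this reason we record the norm along with the weak limit.

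Give $\{(x,r):\|x\|\le r\}$ the product of the weak topology and the usual one. This space is locally compact, and its one point compactification $\hat H$ is metrizable. Put $\hat x=(x,\|x\|)$. Let $v_1=0,v_2,\dots$ be dense in $H$, and put
$$U(\omega)=(\omega,\theta\omega,T_\omega v_1,T_\omega v_2,\dots).$$
Countably many further $H$-valued Borel coordinates will be appended to $U$ when needed. All its $H$-valued coordinates carry the norm topology. Call $\omega$ *typical* if the empirical distributions of $U(\theta^k\omega)$ converge to the law of $U$. By Birkhoff's theorem almost every $\omega$ is typical.

Call $x_k$ an *approximate orbit* if
$$\|x_{k+1}-T_{k+1}x_k\|\le\varepsilon_k(1+\|x_k\|),\qquad\varepsilon_k\to0.\tag{14}$$
We sample such a sequence in one of two ways.

- (S1) The point $\omega$ is fixed and typical, and $k$ is uniform on $\{0,\dots,n-1\}$.
- (S2) The point $\omega$ has law $\mathbb P$, the sequence is the orbit of a fixed $x_0$, and $k$ is independent of $\omega$ and uniform on $\{n,\dots,n+l_n-1\}$, where $l_n\to\infty$.

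In both cases the laws of $(U(\theta^k\omega),\hat x_k,\hat x_{k+1})$ are tight. Every limit in distribution along a subsequence has the form
$$(U(\omega'),\hat X,\hat X'),\tag{15}$$
where $\omega'$ has law $\mathbb P$. The pairs $(\omega',\hat X)$ and $(\theta\omega',\hat X')$ have the same law, because the laws of $k$ and $k+1$ differ by $o(1)$ in total variation. When $\hat X\ne\infty$ we write $\hat X=(X,r)$.

**Lemma 1.** *If $\hat X\ne\infty$ with positive probability, then the conditional law of $(\omega',X)$ given this event is invariant.*

**Lemma 2.** *Let $\nu$ be invariant. Almost surely $T_\omega$ carries $\nu_\omega$ to $\nu_{\theta\omega}$ and is an affine isometry on the closed convex hull of $\operatorname{supp}\nu_\omega$. A stationary solution exists. If $\nu$ is carried by $\Omega$ times a ball, then $\int x\,\nu_\omega(dx)$ is a stationary solution.*

**Lemma 3.** *If an invariant measure exists, there is a measurable family of nonempty closed convex sets $K(\omega)$ with the following properties.*

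1. *Almost surely $T_\omega$ maps $K(\omega)$ isometrically onto $K(\theta\omega)$.*
2. *Every invariant measure is carried by $\{(\omega,x):x\in K(\omega)\}$.*
3. *For almost every $\omega$ and every orbit with $y_0\in K(\omega)$, the empirical distributions of $(\theta^k\omega,y_k)$ converge on $\Omega\times H$.*

The lemmas are proved at the end.

*Proof of Theorem 1.* Suppose that there is no stationary solution. By Lemmas 1 and 2, every limit (15) under (S1) has $\hat X=\infty$ a.s. This is (4).

Now let $p$ be a stationary solution. The law of $(\omega,p(\omega))$ is invariant, so Lemma 3 applies. Let $w_j(\omega)$ be the projection of $v_j$ onto $K(\omega)$. These points are dense in $K(\omega)$. Append $p$ and all the $w_j$ to $U$, and fix a typical $\omega$ outside the null sets of Lemma 3.

Let $x_n$ be any orbit. Let $\pi_n$ be the projection of $x_n$ onto $K(\theta^n\omega)$, and put $a_n=\|x_n-\pi_n\|$. For $k<n$ the point $T_n\cdots T_{k+1}\pi_k$ belongs to $K(\theta^n\omega)$ and is within $a_k$ of $x_n$. By the projection inequality,
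$$\|\pi_n-T_n\cdots T_{k+1}\pi_k\|^2\le a_k^2-a_n^2.$$
So $a_n$ is nonincreasing, and the isometric preimages of the $\pi_n$ in $K(\omega)$ form a Cauchy sequence. Its limit $y_0$ has an orbit with
$$\|y_n-\pi_n\|\to0.\tag{16}$$
The empirical distributions of $(Z_{k+1},y_k)$ converge by Lemma 3. In particular $\pi_k$ is tight in the norm topology under (S1).

Consider any limit (15), taken jointly with a limit $Y$ of $\pi_k$. Since $\|x_k-p_k\|$ is bounded, $\hat X\neq\infty$ a.s. Lemmas 1 and 3 give $X\in K(\omega')$ a.s. In the inequalities
$$(x_k-\pi_k,\;w_j(\theta^k\omega)-\pi_k)\le0$$
the first argument converges in the weak topology and the second in the norm topology. Therefore
$$(X-Y,\;w_j(\omega')-Y)\le0\quad\text{for all }j,\text{ a.s.}$$
Letting $w_j(\omega')$ approach $X$, we obtain
$$X=Y\quad\text{a.s.}\tag{17}$$
As the limit was arbitrary, the bounded variables $(x_k-\pi_k,v)$ tend to zero in distribution. Together with (16) this proves (5).

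Slutsky's lemma now gives (6). If $\mathbb E\|p\|<\infty$, then $\|y_k\|\le\|p_k\|+\|y_0-p_0\|$ is uniformly integrable under (S1), for almost every $\omega$. Hence the means of $y_k$ converge, and by (5) $\bar x_n$ converges weakly. In finite dimension, (5) forces the nonincreasing sequence $\|x_n-y_n\|$ to tend to zero. ∎

*Proof of Theorem 2.* (a) By Lemma 3, $p(\omega)\in K(\omega)$ a.s. For $y\in K(\omega)$ the distance from $y$ to $p(\omega)$ is preserved, so (7) gives
$$T_\omega y-p(\theta\omega)=y-p(\omega).\tag{18}$$
Thus the closed set $K(\omega)-p(\omega)$ is shift invariant. Its distances from the $v_j$ are a.s. constant, so it equals a nonrandom set $D$. By (18), each $p+d$ with $d\in D$ is a stationary solution, and $y_n=p_n+d$ for some such $d$. Any stationary solution $w$ lies in $K$, so $w-p$ is shift invariant by (18), hence constant.

To prove (8), put $z_n=x_n-p_n$. By (7), $\sum\|z_{n+1}-z_n\|^2<\infty$ a.s. Choose $l_n\to\infty$ so slowly that
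$$l_n\sum_{j\ge n}\|z_{j+1}-z_j\|^2\to0\quad\text{in probability}.$$
Under (S2) we then have $z_k-z_n\to0$ in probability. Also $\pi_k$ is tight, since $\pi_j-p_j\to d$ a.s. by (16). The proof of (17) applies without change and gives $(z_k-d,v)\to0$ in probability. This proves (8).

(b) By part (a) and Theorem 1 it is enough to exclude (4). Put $G_jx=x-T_jx$ and $h(x)=\mathbb EG_1x$. After a translation, $h(0)=0$. Since $I-h$ is nonexpansive, $2(h(x),x)\ge\|h(x)\|^2$. Hence $\min_{\|e\|=1}(h(\rho e),e)>0$ for some large $\rho$. The $G_j$ are 2-Lipschitz, so the mean ergodic theorem holds uniformly on the sphere. We can therefore fix $l$ such that
$$\Gamma=\min_{\|e\|=1}\sum_{j=1}^l(G_j(\rho e),e)$$
has positive mean. Put
$$W(b)=\sup_{\|x\|\ge b}\big(\|T_l\cdots T_1x\|-\|x\|\big),\qquad N=\sum_{j=1}^l\|T_j0\|.$$
Then $-b\le W(b)\le N$. We claim that
$$\lim_{b\to\infty}W(b)\le-\Gamma.\tag{19}$$

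Assume the limit is finite, and attain it along starting points with $\|x_0\|\to\infty$ and $x_0/\|x_0\|\to e$. Since $\|x_j\|\le\|x_{j-1}\|+\|T_j0\|$, we have $\|x_j\|=\|x_0\|+O(1)$ for $j\le l$. Then (7) with $y=0$ gives $\|x_j-x_{j-1}\|^2=O(\|x_0\|)$, so $x_j/\|x_j\|\to e$. Expanding both sides of $\|x_j-T_j(\rho e)\|\le\|x_{j-1}-\rho e\|$, we get
$$\|x_j\|-\|x_{j-1}\|\le-(G_j(\rho e),e)+o(1).$$
Summation proves (19).

By monotone convergence, fix $b$ with $\mathbb EW(b)<0$. Let $W_i,N_i$ be the shifts of $W(b),N$ by $\theta^{(i-1)l}$. Then
$$\|x_{il}\|\le\max\big(\|x_{(i-1)l}\|+W_i,\;b+N_i\big),$$
and by induction
$$\|x_{il}\|\le\max(\|x_0\|+W_1+\dots+W_i,\;Y_i),\qquad Y_i=\sup_{j\le i}(b+N_j+W_{j+1}+\dots+W_i).$$
With positive probability the conditional mean of $W_1$, given the $\theta^l$-invariant sets, is negative. On this event the first term of the maximum tends to $-\infty$, and the stationary sequence $Y_i$ is finite because $N_j=o(|j|)$. Birkhoff's theorem applied to $Y_i$ now excludes (4). ∎

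*Proof of Theorem 3.* We may assume $m<1/2$. Subtracting a stationary solution $p$ replaces $T_\omega x$ by $T_\omega(x+p(\omega))-p(\theta\omega)$ and $F_1x$ by $F_1(x+p(\omega))$. This preserves the hypotheses and the form of (12).

*The limit.* Take $p=0$. The stationary solutions then have constant norm. They form the fixed point set $\mathscr S$ of a nonexpansive map of $L^2(\Omega;H)$, so $\mathscr S$ is closed and convex. On $\mathscr S-\mathscr S$ the norms of $L^2$ and $L^\infty$ coincide. Hence $B(w,u)=\mathbb E(F_1w,u)$ is finite and continuous on $\mathscr S\times(\mathscr S-\mathscr S)$. The difference of $w,w'\in\mathscr S$ has constant length, and under (7) it is a constant vector by Theorem 2. So in both cases (9) and (10) give
$$B(w,w-w')-B(w',w-w')\ge m\|w-w'\|^2.\tag{20}$$
This proves uniqueness in (11).

For existence we use Minty's argument. Let $\mathscr S_j\subset\mathscr S$ be increasing polytopes containing $0$, with dense union. By Brouwer's theorem there is $q^j\in\mathscr S_j$ with $B(q^j,w-q^j)\ge0$ for all $w\in\mathscr S_j$. By (20),
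$$B(w,w-q^j)\ge m\|w-q^j\|^2,\qquad w\in\mathscr S_j.$$
The choice $w=0$ shows that the $q^j$ are bounded. Let $q$ be a weak cluster point. The sets $\{u\in\mathscr S:B(w,w-u)\ge0\}$ are closed and convex. Hence $B(w,w-q)\ge0$ for $w\in\bigcup\mathscr S_j$, and by continuity for all $w\in\mathscr S$. Replacing $w$ by $q+t(w-q)$, dividing by $t$ and letting $t\downarrow0$ gives (11).

From now on take $q=0$. Then $T_n0=0$, the vectors $g_n=F_n0$ are integrable, and
$$\mathbb E(g_1,w_0)\ge0\quad\text{for every stationary solution }w.\tag{21}$$

*A recursive inequality.* Fix $\varepsilon\in(0,m)$. We can write
$$A_n-\mathbb EA_1=J_n-J_{n-1}+R_n,\tag{22}$$
with stationary operators satisfying $\|J_n\|\le c<\infty$ and $\mathbb E\|R_n\|<\varepsilon$. Indeed, approximate the left side in $L^1$ by a simple function of mean zero. Such a function differs from its ergodic average by a bounded coboundary, and that average is small in $L^1$. If the $A_n$ are scalar, the $J_n$ are chosen scalar.

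Put $Q_n(x)=\|x\|^2+\frac2n(J_nx,x)$. For large $n$,
$$Q_n(T_nw)\le Q_n(w)+O(n^{-2})\|w\|^2.\tag{23}$$
For scalar $J_n$ this follows from $\|T_nw\|\le\|w\|$. Under (7), put $\Delta=\|w-T_nw\|$. Then
$$Q_n(T_nw)-Q_n(w)\le-\beta\Delta^2+\frac{4c}n\|w\|\Delta\le\frac{4c^2}{\beta n^2}\|w\|^2.$$

Let $M_n=1+\|g_n\|+L_n+\|A_n\|$ and $V_n=Q_n(x_n)=(1+O(1/n))\|x_n\|^2$. Apply (23) to $w=x_{n-1}-\frac1nF_nx_{n-1}$ and expand. By (9),
$$V_n\le\|x_{n-1}\|^2+\frac2n((J_n-A_n)x_{n-1},x_{n-1})-\frac2n(g_n,x_{n-1})+O\Big(\frac{M_n^2}{n^2}\Big)(1+\|x_{n-1}\|^2).$$
Since $J_n-A_n=J_{n-1}-\mathbb EA_1-R_n$, we obtain for large $n$
$$V_n\le\Big(1-\frac{2(m-\|R_n\|)}n\Big)V_{n-1}-\frac2n(g_n,x_{n-1})+\tau_n(1+V_{n-1}),\tag{24}$$
where $\tau_n=\mathrm{const}\cdot M_n^2/n^2$. As $M_1$ is integrable, $M_n/n\to0$ a.s. and $\sum n^{-2}\,\mathbb E[M_1^2;M_1\le n]<\infty$. Hence $\sum\tau_n<\infty$ a.s.

*Boundedness.* Choose $\delta>0$ so that $b_n=2m-2\|R_n\|-2\delta\|g_n\|$ has positive mean. For large $n$ we have $2\|x_{n-1}\|\le2\delta V_{n-1}+1/\delta$, so
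$$V_n\le e^{-b_n/n+\tau_n}V_{n-1}+\frac{\|g_n\|}{\delta n}+\tau_n.$$
By Birkhoff's theorem and partial summation, $\sum_{n<k\le2n}b_k/k\to\mathbb Eb_1\log2$, and similarly for $|b_k|$ and $\|g_k\|$. Thus there are $\rho<1$ and $c'$ such that, for large $n$,
$$V_{2n}\le\rho V_n+c',\qquad\max_{n\le k\le2n}V_k\le c'(V_n+1).$$
Therefore $S=\sup_n\|x_n\|^2<\infty$. Note that $S$ does not depend on $\varepsilon$.

*Convergence.* The sequence $x_n$ satisfies (14) with $\varepsilon_n=M_{n+1}/(n+1)$. Append $g_1$ to $U$ and consider any limit (15) under (S1). By Lemma 1 the law $\nu$ of $(\omega',X)$ is invariant. By Lemma 2 its barycenter $w$ is a stationary solution. The variables $(g_{k+1},x_k)$ are uniformly integrable, so along the subsequence their means tend to $\int(g_1,x)\,d\nu=\mathbb E(g_1,w_0)$. By (21),
$$\liminf_{n\to\infty}\frac1n\sum_{k=1}^n(g_k,x_{k-1})\ge0.\tag{25}$$

Write (24) as $V_n\le(1-2m/n)V_{n-1}+h_n/n$, and let $s_n$ be the arithmetic means of the $h_n$. By (25), Birkhoff's theorem and Kronecker's lemma, $\limsup s_n\le2S\varepsilon$. As in Györfi (1980), the harmonic gain allows us to pass from $h_n$ to $s_n$:
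$$V_n-s_n\le\Big(1-\frac{2m}n\Big)(V_{n-1}-s_{n-1})+\frac{1-2m}n\,s_{n-1}.$$
Hence $\limsup(V_n-s_n)\le(1-2m)S\varepsilon/m$, and so $\limsup\|x_n\|^2\le S\varepsilon/m$. Let $\varepsilon\to0$ along a sequence. None of the null sets used depends on $x_0$. ∎

*Proof of the Proposition.* (a) The step (1) is the proximal map of $\lambda f_{n+1}$, where $f_n(x)=\frac12((\xi_n,x)-\eta_n)^2$, followed by $P_C$. It is averaged and has bounded orbits. By Theorems 1 and 2, $\bar x_n$ converges weakly to the mean of a stationary solution. By dominated convergence, $R$ is weakly sequentially continuous. It remains to show that $\limsup R(\mathbb Ep)\le\min_CR$ along any sequence of gains $\lambda\to0$ and corresponding stationary solutions $p$.

Let $u$ minimize $R$ on $C$, and let $p'$ be the proximal point of $p$, so that $p\circ\theta=P_Cp'$. Then
$$2\lambda f_1(p')+\|p'-p\|^2+\|p\circ\theta-u\|^2\le2\lambda f_1(u)+\|p-u\|^2.$$
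Taking expectations gives
$$\mathbb Ef_1(p')\le\mathbb Ef_1(u),\qquad\mathbb E\|p\circ\theta-p\|^2\le\mathbb E\|p'-p\|^2\le\lambda R(u).$$
Any weak $L^2$ limit of a subsequence of the $p$ is therefore shift invariant, hence a constant $x$. It is also the weak limit of the $p'$. The functional $w\mapsto\mathbb Ef_1(w)$ is convex and lower semicontinuous, so $R(x)\le R(u)$. Finally $\mathbb Ep\to x$ weakly along the subsequence, whence $R(\mathbb Ep)\to R(x)$.

(b) Take $T_n=P_{C_n}$ and $F_nx=x$. There is a constant stationary solution, so by Theorem 2 all of them are constant. They are the points lying a.s. in $C_1$, and (11) selects the shortest. Apply Theorem 3. ∎

*Proof of Lemma 1.* By Skorokhod's representation we may suppose that the convergence to (15), and that of $\varepsilon_k$ to $0$, hold a.s. By (14),
$$\|x_{k+1}-T_{k+1}v_j\|\le\|x_k-v_j\|+\varepsilon_k(1+\|x_k\|).\tag{26}$$
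Taking $j=1$, we see that $\hat X\ne\infty$ implies $\hat X'\ne\infty$. The two events have equal probability, so they coincide a.s.

Condition on this event, and write $\hat X'=(X',r')$. The triples $(\omega',X,r)$ and $(\theta\omega',X',r')$ still have the same law. The law of $\omega'$ is thus shift invariant and absolutely continuous with respect to $\mathbb P$. By ergodicity it equals $\mathbb P$.

Put $s=r^2-\|X\|^2$ and $s'=r'^2-\|X'\|^2$. As in Opial (1967), we square (26), expand and pass to the limit:
$$\|X'-T_{\omega'}v\|^2+s'\le\|X-v\|^2+s.$$
This holds a.s. for all $v=v_j$, hence by continuity for all $v\in H$. The choice $v=X$ gives
$$\|X'-T_{\omega'}X\|^2\le s-s'.$$
By (13), $s=s'$ a.s. Therefore $X'=T_{\omega'}X$, which proves invariance. ∎

*Proof of Lemma 2.* Since $\theta$ is invertible, uniqueness of disintegration shows that $T_\omega$ carries $\nu_\omega$ to $\nu_{\theta\omega}$ a.s. So the measure $\mathbb P(d\omega)\nu_\omega(dx)\nu_\omega(dy)$ is preserved by $(\omega,x,y)\mapsto(\theta\omega,T_\omega x,T_\omega y)$. Apply (13) to $\|x-y\|$. By continuity, $T_\omega$ is a.s. an isometry on $\operatorname{supp}\nu_\omega$. The image is closed, and hence equals $\operatorname{supp}\nu_{\theta\omega}$. (For limit sets of autonomous systems, compare Dafermos and Slemrod (1973).)

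Let $z=\sum t_iy_i$ be a convex combination of points of the support, and put $z'=\sum t_iT_\omega y_i$. Then
$$\sum t_i\|T_\omega z-T_\omega y_i\|^2\le\sum t_i\|z-y_i\|^2=\frac12\sum t_it_j\|y_i-y_j\|^2=\sum t_i\|z'-T_\omega y_i\|^2.$$
The left side exceeds the right side by $\|T_\omega z-z'\|^2$, so $T_\omega z=z'$. Distances between convex combinations are determined by the pairwise distances. Thus $T_\omega$ is an affine isometry between the closed convex hulls of the two supports. This also proves the assertion on barycenters.

In the absence of moments we use a different center. Put
$$\Phi_\omega(v)=\int\Big(\sqrt{1+\|v-x\|^2}-\sqrt{1+\|x\|^2}\Big)\nu_\omega(dx).$$
The integrand is bounded in modulus by $\|v\|$. The function $\Phi_\omega$ is continuous and strictly convex, and $\Phi_\omega(v)/\|v\|\to1$ as $\|v\|\to\infty$. So it has a unique minimizer $p(\omega)$. The graph of $p$ is given by the inequalities $\Phi_\omega(v)\le\Phi_\omega(v_j)$, so it is Borel, and hence so is $p$.

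The minimizer lies in the closed convex hull of $\operatorname{supp}\nu_\omega$, since projection onto this hull does not increase $\Phi_\omega$. For $v,w$ in the hull,
$$\Phi_{\theta\omega}(T_\omega v)-\Phi_{\theta\omega}(T_\omega w)=\Phi_\omega(v)-\Phi_\omega(w).$$
Therefore $T_\omega p(\omega)=p(\theta\omega)$. ∎

*Proof of Lemma 3.* For invariant $\nu$ put
$$\Psi(\nu)=\sum_j2^{-j}\,\mathbb E\min\big(1,\operatorname{dist}(v_j,\operatorname{supp}\nu_\omega)\big).$$
A mixture, with positive weights, of a minimizing sequence is an invariant measure $\nu^*$ at which $\Psi$ is minimal. Put $K(\omega)=\operatorname{supp}\nu^*_\omega$. Property 1 was obtained in the proof of Lemma 2.

For any invariant $\nu$, minimality gives $\Psi((\nu+\nu^*)/2)=\Psi(\nu^*)$. Hence $\operatorname{supp}\nu_\omega\subset K(\omega)$ a.s., which is property 2.

By Lemma 2, the law of $(\omega,(x+y)/2)$ under $\mathbb P(d\omega)\nu^*_\omega(dx)\nu^*_\omega(dy)$ is invariant. By property 2, the closed set $K(\omega)$ a.s. contains the midpoints of a dense set of its pairs. So it is convex.

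Finally, Birkhoff's theorem for $\nu^*$ shows that the empirical distributions of $(\theta^k\omega,y_k)$ converge for $\nu^*$-almost every $(\omega,y_0)$. For almost every $\omega$, such points $y_0$ are therefore dense in $K(\omega)$. They also form a closed set. Indeed, the empirical distributions belonging to $y_0$ and $y_0'$ stay within Prokhorov distance $\|y_0-y_0'\|$, and the Prokhorov metric is complete once $\Omega$ is given a complete metric. This proves property 3. ∎
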